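# Ingham–Siegel and Fisher–Hartwig integrals over products of classical groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akemann, Aygün and Würfel expressed Ingham–Siegel and Fisher–Hartwig integrals with external sources, over one or two unitary groups, as determinants. They asked what happens for more matrices, and for the orthogonal and symplectic groups. For one orthogonal or symplectic group and sources with isotropic range, we obtain Pfaffians built from a single hypergeometric function. For any number of unitary groups we obtain a residue sum of determinants, with one summation for each eigenvalue different from 1 in the additional products of sources. Both formulae hold for complex exponents under a norm bound, and for positive integer exponents without it.

We also determine where efficient formulae must end. For positive integer exponents that are part of the input, exact evaluation is #P-hard for three or more groups, and for two groups unless both are unitary. For one orthogonal or symplectic group, the Fisher–Hartwig integral becomes #P-hard once the isotropy condition is dropped.

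## 1 Introduction and Main Results

Haar averages over the compact classical groups are partition functions in lattice gauge theory and in effective theories of QCD. They also give the moments of characteristic polynomials in random matrix theory. If the integrand is a product over eigenvalues, the average is a Toeplitz or Toeplitz-plus-Hankel determinant. Fixed external matrices couple to the eigenvectors and destroy this reduction. For the unitary group a determinant can often be recovered by expanding in characters [2, 3, 4].

In this way Akemann, Aygün and Würfel [1, Theorems 1.1 and 1.3] evaluated unitary one- and two-matrix integrals of Ingham–Siegel (IS) and Fisher–Hartwig (FH) type. They left two questions open: can integrals over more unitary matrices be solved, and can the unitary group be replaced by the orthogonal or symplectic group? Character series for unitary multi-matrix integrals are known from Hurwitz theory [5], and certain chains that depend on only two spectra are determinants [6]. In general, inverse dimensions of representations prevent the series from being summed. We address both questions, by giving new formulae and by classifying the cases that can be evaluated efficiently.

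Let each of $G_1,\dots,G_k$ be $U(M)$, $O(M)$ or $Sp(M)$. Here $Sp(M)\subset U(M)$, with $M$ even, preserves $J=1_{M/2}\otimes\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. For complex $M\times M$ matrices $A_i,D_i$, the *sources*, put
$$\mathcal A=A_1U_1\cdots A_kU_k,\qquad \mathcal D=U_k^\dagger D_k\cdots U_1^\dagger D_1 .$$
With normalised Haar measures $dU_i$ on $G_i$, define
$$Z^{\rm FH}=\int\prod_{i=1}^k dU_i\,\det[1+\mathcal A]^\alpha\det[1+\mathcal D]^\beta,\qquad
Z^{\rm IS}=\int\prod_{i=1}^k dU_i\;e^{\operatorname{Tr}\mathcal A}\det[1+\mathcal D]^\alpha. \tag{1.1}$$
We write $Z$ for either integral. The integrals of [1] are the unitary cases $k=1,2$.

**Standing assumption.** For each determinant in (1.1), either its exponent is a non-negative integer, or the product of the operator norms of the sources in it is less than 1. In the second case $\det[1+Y]^\alpha=\exp(\alpha\operatorname{Tr}\log(1+Y))$.

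Put $\Omega=1$ for $O(M)$, $\Omega=J$ for $Sp(M)$ and $\Omega=0$ for $U(M)$. A matrix $A$ is *null* for the group if $A^T\Omega A=0$, that is, if its range is isotropic. We speak of *null sources* if every source is null for every $G_i$. For unitary groups this is no restriction. For the other groups it forces rank at most $M/2$.

We write $\Delta(x)=\prod_{j<l}(x_j-x_l)$, and ${}_pF_q$ for the generalised hypergeometric series. For an integer $N\ge1$, specified in each theorem, let $\hat\alpha=1-N-\alpha$, $\hat\beta=1-N-\beta$ and
$$w_m=\binom{\alpha+N-1}{m}\binom{\beta+N-1}{m}\quad\text{(FH)},\qquad w_m=\frac1{m!}\binom{\alpha+N-1}{m}\quad\text{(IS)}. \tag{1.2}$$
If eigenvalues in a Vandermonde denominator coincide, or an exponent lies in $\{-1,\dots,1-N\}$, the formulae below are to be read as limits.

**Theorem 1.1 (Orthogonal and Symplectic Integrals).** *Let $k=1$, let the group be $O(M)$ or $Sp(M)$, and let the sources $A,D$ be null. Choose $N\le M/2$ such that the spectrum of $AD$ consists of $x_1,\dots,x_N$ and $M-N$ zeros. Define $\kappa$ and $\phi(x)=\sum_m\phi_mx^m$ by*

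| group | $\kappa$ | $\phi(x)$ for FH | $\phi(x)$ for IS |
|---|---|---|---|
| $Sp(M)$ | $M-2N+2$ | ${}_2F_1(\hat\alpha,\hat\beta;\kappa;x)$ | ${}_1F_1(\hat\alpha;\kappa;-x)$ |
| $O(M)$, $M>2N$ | $M-2N$ | ${}_3F_2(\hat\alpha,\hat\beta,\frac\kappa2;\kappa,\frac\kappa2+1;x)$ | ${}_2F_2(\hat\alpha,\frac\kappa2;\kappa,\frac\kappa2+1;-x)$ |
| $O(2N)$ | $0$ | $\frac12+\frac12\,{}_2F_1(\hat\alpha,\hat\beta;1;x)$ | $\frac12+\frac12\,{}_1F_1(\hat\alpha;1;-x)$ |

*and set*
$$K(x,y)=\int_0^1 dt\;t^\kappa\big(x\phi'(tx)\phi(ty)-y\phi(tx)\phi'(ty)\big),\qquad 
\frac1{c_N}=\prod_{j=0}^{N-1}\phi_j\prod_{0\le j<l<N}\frac{l-j}{l+j+\kappa}.$$
*Then, under the standing assumption,*
$$Z=\frac{c_N}{\Delta(x)}\begin{cases}\operatorname{Pf}\big[K(x_j,x_l)\big]_{j,l=1}^N, & N\text{ even},\\[2mm] \operatorname{Pf}\begin{bmatrix}K(x_j,x_l)&\phi(x_j)\\-\phi(x_l)&0\end{bmatrix}_{j,l=1}^N, & N\text{ odd}.\end{cases} \tag{1.3}$$

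The choice $N=\lfloor M/2\rfloor$ is always possible. For a concrete family of null sources, let $E$ be the $M\times N$ matrix with columns $e_{2j-1}+\mathrm i e_{2j}$, so that $E^TE=E^TJE=0$. Take $A=\frac12EA_0E^\dagger$ and $D=\frac12ED_0E^\dagger$, with arbitrary $N\times N$ matrices $A_0,D_0$. Then (1.3) evaluates the one-matrix integrals of [1], with the Haar unitary replaced by the compression $\frac12E^\dagger UE$ of a Haar orthogonal or symplectic matrix.

The closest earlier result concerns the Brézin–Gross–Witten integral, in which both determinants are replaced by exponentials. For $O(2N)$ and sources with even multiplicities, Bonzom, Chapuy and Dołęga [7, Theorems 4.1 and 6.2] found a Schur expansion involving orthogonal dimensions and summed it to a Pfaffian. Our summation step is of the same kind. We reach the expansion through an orthogonality relation for null sources, which allows two free exponents and covers both groups. For other Pfaffians, in finite-volume gauge theory and for characteristic polynomials of non-Hermitian matrices, see [8, 9].

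**Theorem 1.2 (Unitary Multi-Matrix Integrals).** *Let $k\ge2$, $M=N$ and all $G_i=U(N)$. Let $x_j$ and $y_j$ be the eigenvalues of $A_1D_1$ and $A_2D_2$. For $i\ge3$ let the spectrum of $A_iD_i$ consist of $N-r_i\ge1$ ones and further eigenvalues $z_i=(z_{i1},\dots,z_{ir_i})$ different from 1. Put $r=\sum_{i\ge3}r_i$, introduce $r$ variables $\zeta=(\zeta_{ia})$, and define*
$$F_\zeta(u)=\sum_{m=0}^\infty\frac{w_mu^m}{\prod_{i,a}(\zeta_{ia}-m)},\qquad 
\gamma(z_i)=\frac{(-1)^{r_i(r_i-1)/2}}{\Delta(z_i)}\prod_{a=1}^{r_i}\frac{(N-a)!}{(z_{ia}-1)^{N-r_i}} .$$
*Then, under the standing assumption,*
$$Z=\frac{\prod_{i\ge3}\gamma(z_i)}{w_0\cdots w_{N-1}\,\Delta(x)\Delta(y)}\sum_{\nu\in\mathbb N_0^r}z^\nu\operatorname*{Res}_{\zeta=\nu}\Big\{\prod_{i\ge3}\Delta(\zeta_i)\;\det\big[F_\zeta(x_jy_l)\big]_{j,l=1}^N\Big\}. \tag{1.4}$$
*Here $z^\nu=\prod z_{ia}^{\nu_{ia}}$, and a residue is taken in each variable. The sum converges absolutely, and it is finite if an exponent is a non-negative integer.*

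The entries are again hypergeometric. The function $F_\zeta(u)\prod\zeta_{ia}$ equals ${}_{r+2}F_{r+1}(\hat\alpha,\hat\beta,-\zeta;1,1-\zeta;u)$ for FH and ${}_{r+1}F_{r+1}(\hat\alpha,-\zeta;1,1-\zeta;-u)$ for IS. For $k=2$ there is no sum, and (1.4) gives both two-matrix formulae of [1]. Scalars can be moved into $A_1$, so any non-zero eigenvalue of $A_iD_i$ can be normalised to 1. For perturbations of the identity of bounded rank, the number of summations is independent of $N$. The proof uses a formula of Gorin and Panova [10].

For generic sources, however, $r$ grows with $N$. To see whether this can be avoided, fix $k$ and the types of $G_1,\dots,G_k$, and consider the following *evaluation problem*. The input consists of $M$ and positive integer exponents, written in unary, and sources with entries in $\mathbb Q(\mathrm i)$. The output is the exact value $Z\in\mathbb Q(\mathrm i)$. We call the problem #P-hard if it allows permanents of integer matrices to be computed in polynomial time, which is a #P-hard task by Valiant's theorem [11]. In that case no formula for $Z$ can be evaluated in polynomial time unless $\mathrm P=\mathrm P^{\#\mathrm P}$, and in particular $\mathrm P=\mathrm{NP}$.

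**Theorem 1.3 (Classification).**

*(a) For null sources, the evaluation problems for $Z^{\rm FH}$ and $Z^{\rm IS}$ are solvable in polynomial time if $k=1$, or if $k=2$ and both groups are unitary. In all other cases they are #P-hard.*

*(b) For arbitrary sources, the evaluation problem for $Z^{\rm FH}$ is solvable in polynomial time if $k\le2$ and all groups are unitary. In all other cases it is #P-hard, including that of a single group $O(M)$ or $Sp(M)$.*

*For $Z^{\rm FH}$, hardness holds already with $\alpha=\beta$.*

In this sense the determinants of [1] and the Pfaffians (1.3) exhaust the solvable cases with null sources, and the null condition in Theorem 1.1 cannot simply be dropped. For positive integer exponents $Z$ is a polynomial in the sources. Interpolation along lines through $A_i=D_i=\frac12 1_M$ therefore shows that three unitary groups remain hard for invertible sources of norm less than 1.

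Sums of products of minors of *arbitrary* matrices are known to be hard [12, 13]. The minors in a character expansion are Toeplitz minors, and their weight is dictated by the groups. The main work is to encode a permanent in this rigid structure.

Section 2 develops the character expansion. Section 3 proves the three theorems in order, and Section 4 lists open questions. Appendix A records summation identities, and Appendix B contains a Gaussian duality needed for Theorem 1.3(b).

## 2 The Character Expansion for Classical Groups

Let $s_\lambda(Y)$ be the Schur polynomial of the eigenvalues of $Y$. It is the trace of the operator $S_\lambda(Y)$ that $Y$ induces on the Schur module $S_\lambda\mathbb C^M\subset(\mathbb C^M)^{\otimes|\lambda|}$. With $H_\lambda$ the product of the hook lengths, one has [14, I.3–I.4]
$$\det[1+Y]^\alpha=\sum_\lambda\frac{\prod_{(i,j)\in\lambda}(\alpha+i-j)}{H_\lambda}\,s_\lambda(Y),\qquad e^{\operatorname{Tr}Y}=\sum_\lambda\frac{s_\lambda(Y)}{H_\lambda}. \tag{2.1}$$
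For $\lambda$ with at most $N$ parts put $m_j=\lambda_j+N-j$. Then
$$s_\lambda(x_1,\dots,x_N)=\frac{\det[x_j^{m_l}]}{\Delta(x)},\qquad \frac1{H_\lambda}=\frac{\Delta(m)}{\prod_j m_j!}. \tag{2.2}$$
For fixed $M$ the coefficients of the first series in (2.1) grow at most polynomially in $|\lambda|$, and $|s_\lambda(Y)|\le s_\lambda(1_M)\|Y\|^{|\lambda|}$. Under the standing assumption we may therefore insert (2.1) into (1.1) and integrate term by term.

For $G=O(M)$ or $Sp(M)$, let $V_\lambda\subset S_\lambda\mathbb C^M$ consist of the tensors all of whose contractions with $\Omega$ vanish. By Weyl's construction [15, §§17.3, 19.5], the $V_\lambda$ with at most $M/2$ parts are irreducible and pairwise inequivalent $G$-modules. For $U(M)$ put $V_\lambda=S_\lambda\mathbb C^M$. Write $d_\lambda(G)=\dim V_\lambda$. Schur polynomials are in general not irreducible characters of $O(M)$ or $Sp(M)$, but with null sources they behave as if they were.

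**Lemma 2.1 (Orthogonality).** *Let $B,C$ be null for $G$. Let $\lambda,\mu$ have at most $M$ parts for $U(M)$, and at most $M/2$ parts otherwise. Then*
$$\int_GdU\,s_\lambda(BU)s_\mu(U^\dagger C)=\delta_{\lambda\mu}\frac{s_\lambda(BC)}{d_\lambda(G)},\qquad \int_GdU\,s_\lambda(BUCU^\dagger)=\frac{s_\lambda(B)s_\lambda(C)}{d_\lambda(G)}. \tag{2.3}$$

*Proof.* The range of $S_\lambda(B)$ consists of tensors over the isotropic space $\operatorname{ran}B$. All their contractions vanish, so this range lies in $V_\lambda$. The same holds for $C$. An operator with range in $V_\lambda$ has the same trace as its restriction to $V_\lambda$. Denoting restrictions by a hat, we get
$$s_\lambda(BU)=\operatorname{Tr}\hat B\hat U,\qquad s_\lambda(U^\dagger C)=\operatorname{Tr}\hat C\hat U^{-1},\qquad s_\lambda(BUCU^\dagger)=\operatorname{Tr}\hat B\hat U\hat C\hat U^{-1},$$
and likewise for $s_\lambda(B)$, $s_\lambda(C)$ and $s_\lambda(BC)$. Both identities are now Schur's orthogonality relations for the $V_\lambda$. ∎

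Below, $\propto$ means equality up to a factor independent of $\lambda$. The factor is fixed by taking $\lambda=\emptyset$.

**Lemma 2.2 (Dimension Formulae).** *Let $\lambda$ have at most $N$ parts. For $N\le M$,*
$$d_\lambda(U(M))\propto\Delta(m)\prod_j\binom{m_j+M-N}{m_j}.$$
*For $G=O(M)$ or $Sp(M)$, with $2N\le M$ and $\kappa$ as in Theorem 1.1,*
$$d_\lambda(G)\propto\Delta(m)\prod_{j<l}(m_j+m_l+\kappa)\prod_j\delta(m_j). \tag{2.4}$$
*Here $\delta(0)=1$. For $m\ge1$, $\delta(m)=(\kappa)_m/m!$ for $Sp(M)$ and $\delta(m)=(2m+\kappa)(\kappa+1)_{m-1}/m!$ for $O(M)$, where $(a)_m$ is the rising factorial.*

*Proof.* We use Weyl's dimension formula [15, §24.2], from which the unitary case is immediate. Put $l_j=\lambda_j+M/2-j$ for $O(M)$ and $l_j=\lambda_j+M/2-j+1$ for $Sp(M)$, where $j\le M/2$. The dimension is proportional to $\prod_{i<j}(l_i^2-l_j^2)$, multiplied by $\prod_j l_j$ for $Sp(M)$ and for odd $M$. For $O(M)$ there is an extra factor 2 if $\lambda$ has exactly $M/2$ parts.

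For $j\le N$ we have $l_j=m_j+\kappa/2$, and the other $l_j$ are fixed. The pairs $i<j\le N$ give the first two factors of (2.4). The remaining factors containing $m=m_j$ multiply to $(m+1)\cdots(m+\kappa-1)$ for $Sp(M)$, and to $(m+\kappa/2)(m+1)\cdots(m+\kappa-1)$ for $O(M)$ with $\kappa>0$. Both are proportional to $\delta(m)$. For $\kappa=0$ we have $\delta(m)=2$ when $m\geq1$, which accounts for the extra factor 2. ∎

**Proposition 2.3.** *Let the sources be null, and let every $A_iD_i$ have at most $N$ non-zero eigenvalues. Assume $N\le M$, and $2N\le M$ unless all groups are unitary. If $w_0\cdots w_{N-1}\neq0$, then*
$$Z=\sum_{m_1>\dots>m_N\ge0}c_\lambda\prod_{i=1}^k\frac{s_\lambda(A_iD_i)}{d_\lambda(G_i)},\qquad c_\lambda\propto\Delta(m)^2\prod_{j=1}^Nw_{m_j},\quad c_\emptyset=1. \tag{2.5}$$

*Proof.* Insert (2.1). If a non-unitary group is present, partitions with more than $M/2$ parts drop out because the sources have rank at most $M/2$. Any product whose leftmost factor is null is itself null. The first identity in (2.3) therefore applies to $U_k$, and it turns $s_\lambda(\mathcal A)s_\mu(\mathcal D)$ into
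$$\frac{\delta_{\lambda\mu}}{d_\lambda(G_k)}\,s_\lambda\big(A_1U_1\cdots U_{k-1}(A_kD_k)U_{k-1}^\dagger\cdots U_1^\dagger D_1\big).$$
For $k\geq 2$, apply the second identity to $U_{k-1}$, with $C=A_kD_k$ and $B$ the cyclically remaining product, which starts with $D_{k-1}$. This splits off $s_\lambda(A_kD_k)/d_\lambda(G_{k-1})$ and leaves a Schur polynomial of the same form with $k-1$ in place of $k$. Induction gives the product in (2.5). It vanishes if $\lambda$ has more than $N$ parts.

The coefficient $c_\lambda$ is the product of two coefficients from (2.1). Row $j$ of $\lambda$ contributes $(\alpha+j-1)\cdots(\alpha+j-\lambda_j)\propto m_j!\binom{\alpha+N-1}{m_j}$ to the numerator there. Together with (2.2) this gives the stated form. ∎

With $c_\lambda$ written as in (2.1), the series is continuous in the exponents and eigenvalues. This justifies the limits mentioned after (1.2).

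For positive integer exponents there is a second form, which needs no eigenvalues. For a polynomial $P(z)=\sum_sp_sz^s$ and a set $H=\{h_1<\dots<h_n\}\subset\mathbb N_0$, define the Toeplitz minor
$$[P]_H=\det[p_{h_a-j}]_{a=1,\dots,n;\ j=0,\dots,n-1},$$
where $p_s=0$ for $s<0$.

**Corollary 2.4.** *In Proposition 2.3 let the exponents be positive integers, and let $n$ be the smallest of them. Let $X_i$ be an $N\times N$ matrix with the same non-zero eigenvalues as $A_iD_i$, and put $P_i(z)=\det[z+X_i]$. Suppose that $X_i=1_N$ for $\ell<i\le k$. Then*
$$Z=C\sum_H\;\prod_{h\in H}\omega(h)\prod_{\{h,h'\}\subset H}\psi(h,h')\prod_{i=1}^\ell[P_i]_H,\qquad 
\psi(h,h')=\frac{|h-h'|^{2-\ell}}{\prod_{i:\,G_i\ne U(M)}(h+h'+\kappa_i)}. \tag{2.6}$$
*Here $H$ runs over the $n$-element subsets of $I=\{0,\dots,N+n-1\}$, and $\kappa_i$ is the value of $\kappa$ for $G_i$. The numbers $C$ and $\omega(h)$ are non-zero rationals, independent of the sources and computable in polynomial time.*

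*Proof.* We have $w_m\ne0$ exactly for $m\in I$, and $s_\lambda(1_N)\propto\Delta(m)$. By Lemma 2.2, the coefficient of $\prod_{i\le\ell}s_\lambda(X_i)$ in (2.5) is proportional to $\prod_jv(m_j)\prod_{j<l}\psi(m_j,m_l)$, with explicit non-zero rationals $v(m)$.

Let $H=I\setminus\{m_1,\dots,m_N\}$. The product of $\psi$ over pairs outside $H$ equals
$$\prod_{\{m,m'\}\subset I}\psi(m,m')\prod_{\{h,h'\}\subset H}\psi(h,h')\Big/\prod_{h\in H}\prod_{m\in I\setminus\{h\}}\psi(h,m).$$
This gives the weight in (2.6), with $1/\omega(h)=v(h)\prod_{m\in I\setminus\{h\}}\psi(h,m)$. Finally $h_a=N-1+a-\lambda'_a$, where $\lambda'$ is the conjugate partition [14, I.(1.7)]. The dual Jacobi–Trudi identity [14, I.(3.5)] then reads $s_\lambda(X_i)=[P_i]_H$. ∎

Arbitrary monic $P_i$ of degree $N$ occur in (2.6), since we can take $-X_i$ to be their companion matrices. If all groups are unitary, use $M=N$, $A_i=X_i$ and $D_i=1$. Otherwise use $M=2N$, $A_i=\frac12EX_iE^\dagger$ and $D_i=\frac12EE^\dagger$. With the latter choice, $\kappa_i\in\{0,2\}$ does not depend on $N$.

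## 3 Proof of Main Results

### 3.1 Proof of Theorem 1.1 and a consistency check

Since $\binom{\alpha+N-1}{m}=(-1)^m(\hat\alpha)_m/m!$, each of the six functions in the table has Taylor coefficients $\phi_m=w_m/\delta(m)$. Insert (2.2) and (2.4) into (2.5). One factor $\Delta(m)$ cancels, and
$$Z=\frac{c_N}{\Delta(x)}\sum_{m_1>\dots>m_N\ge0}\ \prod_{j<l}\frac{m_j-m_l}{m_j+m_l+\kappa}\ \det\big[\phi_{m_l}x_j^{m_l}\big].$$
The constant is $c_N$ because the term $m=(N-1,\dots,0)$ must equal 1.

The series $\phi(x_j)$ converge absolutely, because either $\phi$ is entire or the standing assumption gives $|x_j|<1$. By (A.2) the sum is a Pfaffian with entries
$$\sum_{m\ne m'}\frac{m-m'}{m+m'+\kappa}\,\phi_m\phi_{m'}x_j^mx_l^{m'},$$
bordered by $\phi(x_j)$ if $N$ is odd. Writing $1/(m+m'+\kappa)=\int_0^1t^{m+m'+\kappa-1}dt$ identifies these entries with $K(x_j,x_l)$. ∎

As a check, take $Z^{\rm FH}$ for $Sp(4)$ with $N=2$ and $\alpha=\beta=1$. Then $\phi(x)=1+2x+x^2/3$, and (1.3) gives $1+\frac14(x_1+x_2)+\frac15x_1x_2$. The denominators are the dimensions of the two fundamental representations, as Lemma 2.1 requires.

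### 3.2 Proof of Theorem 1.2

For $M=N$ we have $d_\lambda=s_\lambda(1_N)=\Delta(m)/\prod_{j<N}j!$. Two of the $k$ dimensions in (2.5) cancel $\Delta(m)^2$, so
$$Z=\sum_{m_1>\dots>m_N\ge0}\frac{\prod_jw_{m_j}}{w_0\cdots w_{N-1}}\,\frac{\det[x_j^{m_l}]\det[y_j^{m_l}]}{\Delta(x)\Delta(y)}\prod_{i\ge3}\frac{s_\lambda(A_iD_i)}{s_\lambda(1_N)}. \tag{3.1}$$
Each remaining ratio is a sum of residues of a function that factorises over the $m_j$. Dropping the index $i$,
$$\frac{s_\lambda(z_1,\dots,z_r,1^{N-r})}{s_\lambda(1_N)}=\gamma(z)\sum_{\nu\in\mathbb N_0^r}z^\nu\operatorname*{Res}_{\zeta=\nu}\frac{\Delta(\zeta)}{\prod_{a,j}(\zeta_a-m_j)}. \tag{3.2}$$
This is a form of [10, Theorems 3.7 and 3.8]. We verify it to fix the constant.

Let $N-r$ variables in (2.2) tend to 1. Then $s_\lambda$ becomes the determinant with rows $(z_1^{m_j})_j,\dots,(z_r^{m_j})_j$, $(m_j^{N-r-1})_j,\dots,(m_j^0)_j$, divided by $\Delta(z)\prod_a(z_a-1)^{N-r}\prod_{j<N-r}j!$. Expand this determinant along its first $r$ rows and divide by $\Delta(m)$. The result is
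$$\sum_\nu\frac{z^\nu}{\Delta(\nu)\prod_a\prod_{j:\,m_j\notin\{\nu_1,\dots,\nu_r\}}(\nu_a-m_j)},$$
summed over ordered $r$-tuples of distinct elements of $\{m_1,\dots,m_N\}$. At such a tuple, the residue in (3.2) is $(-1)^{r(r-1)/2}$ times this coefficient of $z^\nu$. At every other tuple it vanishes. This proves (3.2), and shows that the residues have modulus at most 1.

Insert (3.2) into (3.1) for each $i\ge3$. Let $\rho_i$ be the spectral radius of $A_iD_i$, so $\rho_i\ge1$ for $i\ge3$. For fixed $m$, the sum over $\nu$ of the absolute values of all terms is at most a constant times $\prod_j|w_{m_j}|(\rho_1\cdots\rho_k)^{m_j}$. This is summable under the standing assumption, so the sums over $m$ and $\nu$ may be interchanged.

Write the residues as integrals over the circles $|\zeta_{ia}-\nu_{ia}|=\frac12$. On these circles the sum over $m$ converges uniformly, and (A.1) turns it into $\det[F_\zeta(x_jy_l)]$. This gives (1.4). If an exponent is a non-negative integer, only finitely many $w_m$ are non-zero, so there are only finitely many poles. ∎

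### 3.3 Proof of Theorem 1.3(a)

**The solvable cases.** For two unitary groups take $N=M$ and $\ell=2$ in (2.6). Then $\psi=1$, and (A.1) gives an $n\times n$ determinant. One unitary group is the special case $A_2=D_2=1$. For one orthogonal or symplectic group take $N=\lfloor M/2\rfloor$ and $\ell=1$. Then $\psi=|h-h'|/(h+h'+\kappa)$, and (A.2) gives a Pfaffian of order $n$ or $n+1$. The entries are sums of polynomially many terms built from coefficients of characteristic polynomials. Elimination evaluates the result in polynomial time.

**Selecting terms.** For hardness we take all exponents equal to $n$. We repeatedly use Lagrange interpolation: a rational function with known denominator and polynomially bounded degrees can be recovered in polynomial time from polynomially many values.

The first step removes the translation symmetry of Toeplitz minors. Consider a finite set of *options* $o$. Each has a *site* $\sigma_o\in\{0,\dots,n-1\}$, a rational *weight* $c_o$ and an integer *position* $h_o\ge n$. The positions of different options must differ by at least $2n$. A *selection* is a set of $n$ options, one for each site. Put $N=n+\max_oh_o$, $\Lambda=\sum_{j=0}^{n-1}(2j-n+1)^2$ and
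$$P_\theta(z)=z^N+\sum_oc_o\,\theta^{1+(2\sigma_o-n+1)^2}z^{h_o-\sigma_o},\qquad Q(z)=z^N+\sum_oz^{h_o-(n-1-\sigma_o)}. \tag{3.3}$$

**Lemma 3.1 (Selection).** *Let $H$ be an $n$-element subset of $\{0,\dots,N+n-1\}$. If $H$ is the set of positions of a selection, the coefficient of $\theta^{n+\Lambda}$ in $[P_\theta]_H[Q]_H$ is $(-1)^{n(n-1)/2}$ times the product of its weights. Otherwise this coefficient is zero.*

*Proof.* Because the positions are separated, the row labelled $h$ has at most one non-zero entry in each of the two Toeplitz matrices. Call their columns $j$ and $j'$. If $h\ge N$, then $j=j'=h-N$. If $h<N$, a non-zero row has $h=h_o+d$ with $|d|<n$ for a unique option $o$, and
$$j=\sigma_o+d,\qquad j'=n-1-\sigma_o+d .$$
In this case $j-j'=2\sigma_o-n+1$ and $j+j'-n+1=2d$.

If the product of the minors is non-zero, then $j$ and $j'$ each run through $0,\dots,n-1$ as $h$ runs through $H$. The product is then a monomial in $\theta$ of degree
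$$\#\{h\in H:h<N\}+\sum_{h\in H}(j-j')^2=\#\{h\in H:h<N\}+\Lambda-\sum_{h\in H}(j+j'-n+1)^2 .$$
This equals $n+\Lambda$ exactly when all $h<N$ and all $d=0$. Then $j=\sigma_o$, so $H$ comes from a selection. For a selection, the two patterns of non-zero entries differ by a reversal of the columns, which gives the sign. ∎

Use $P_1=P_\theta$ and $P_2=Q$ in (2.6), with $c_o$ replaced by $c_o/\omega(h_o)$, and interpolate in $\theta$. For polynomially bounded positions, polynomially many values of $Z$ then give
$$\Phi=\sum_{\text{selections}}\ \prod_oc_o\prod_{\{o,o'\}}\psi(h_o,h_{o'})\prod_{i=3}^\ell[P_i]_H, \tag{3.4}$$
where $H$ is the set of selected positions.

**Three or more unitary groups.** Take $\ell=3$, so that $\psi=1/|h-h'|$. Let $B=(B_{ij})_{i,j=0}^{n-1}$ be an integer matrix. For each pair $(i,j)$ introduce an option with site $i$, weight $B_{ij}$ and position
$$h_{ij}=n+2ni+Lj,$$
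where $L\ge2n^2$ is an integer. Let $P_3(z)=z^N+\sum_{i,j}z^{h_{ij}-j}$. Row $h_{ij}$ of its Toeplitz matrix has a single entry 1, in column $j$. Positions increase with $j$. Hence $[P_3]_H=1$ if the selected options have distinct $j$, and $[P_3]_H=0$ otherwise. Therefore
$$\Phi(L)=\sum_{\tau}\prod_jB_{\tau(j)j}\prod_{j<j'}\frac1{L(j'-j)+2n(\tau(j')-\tau(j))},$$
where $\tau$ runs over all permutations.

This rational function of $L$ has the common denominator $\prod_{j<j'}\prod_{|d|<n}(L(j'-j)+2nd)$, of degree less than $n^3$. We recover it from $n^3$ consecutive values of $L$. It yields the permanent, because
$$\lim_{L\to\infty}L^{n(n-1)/2}\Phi(L)=\frac{\operatorname{per}B}{\prod_{j<j'}(j'-j)}.$$

**Two or more groups, not all unitary.** Take $\ell=2$ and $M=2N$. If $q\ge1$ of the groups are not unitary, then after relabelling
$$\psi(h,h')=\prod_{a=1}^q(h+h'+\kappa_a)^{-1},\qquad \kappa_a\in\{0,2\}. \tag{3.5}$$
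There is no third minor, so we use the poles of $\psi$ to enforce a matching.

Let $B$ be a $p\times p$ integer matrix and $n=2p$. For $e=(i,j)\in\{1,\dots,p\}^2$ put $\xi_e=2ni+Lj$, with an integer $L\ge2np$. For an integer $Y\ge n+\max_e\xi_e$, introduce two options for each $e$:

- $e^+$ has site $i-1$, weight $B_{ij}$ and position $Y+\xi_e$;
- $e^-$ has site $p+j-1$, weight $1$ and position $Y-\xi_e$.

For fixed $L$, the sum $\Phi$ is rational in $Y$. The product of $1/\psi$ over all pairs of options is a common denominator, of degree $O(p^4)$. So we can recover this rational function, and examine it at values of $Y$ that no longer correspond to positions.

Put $\eta=2Y+\kappa_1$, and let $q_1$ be the number of indices $a$ with $\kappa_a=\kappa_1$. The linear factors in the denominators are $\eta+\kappa_a-\kappa_1\pm\xi_e\pm\xi_{e'}$. All $\xi_e$, and all differences between distinct ones, have modulus at least $2n>2$. A factor therefore vanishes at $\eta=0$ exactly when it belongs to a pair $\{e^+,e^-\}$ and $\kappa_a=\kappa_1$.

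A selection contains at most $p$ such pairs. It contains $p$ of them exactly when it consists of the options $e_j^\pm$, with $e_j=(\tau(j),j)$ for a permutation $\tau$. Consequently $\lim_{\eta\to0}\eta^{q_1p}\Phi$ equals $\prod_{a:\,\kappa_a\ne\kappa_1}(\kappa_a-\kappa_1)^{-p}$ times
$$\Psi(L)=\sum_\tau\prod_jB_{\tau(j)j}\prod_{j<j'}\prod_{a=1}^q\prod_{\pm,\pm}\frac1{\kappa_a-\kappa_1\pm\xi_{e_j}\pm\xi_{e_{j'}}}.$$
This is rational in $L$, again with a known denominator of degree $O(p^4)$. A further interpolation gives
$$\lim_{L\to\infty}L^{2qp(p-1)}\Psi(L)=\frac{\operatorname{per}B}{\prod_{j<j'}(j'^2-j^2)^{2q}}.$$

Each reduction uses at most three nested interpolations, at polynomially bounded integers. All matrix sizes and bit lengths are therefore polynomial in the size of $B$. ∎

### 3.4 Proof of Theorem 1.3(b)

By part (a), only $k=1$ with $O(M)$ or $Sp(M)$ remains. Lemma 3.1 and the last reduction, with $q=1$ and $\kappa_1=0$ in (3.5), show that it suffices to compute
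$$\Sigma(P,Q)=\sum_H\frac{[P]_H[Q]_H}{\prod_{a<b}(h_a+h_b)} \tag{3.6}$$
from values of $Z^{\rm FH}$. Here $n=2p$, and $P$ and $Q=\sum_sq_sz^s$ are rational polynomials of degree at most $N$. Since $\Sigma(P,Q)$ is the coefficient of $t^n$ in $\Sigma(1+tP,Q)$, and $P_\theta(0)=0$ in (3.3), we need only treat the case $P(0)=1$.

We first write (3.6) as a Gaussian average. Let $\Xi$ be a complex antisymmetric $2n\times2n$ matrix, with independent standard complex Gaussian entries above the diagonal. Split its first $n$ rows into square blocks $(\Xi_1\ \Xi_2)$, and put $W_i=\Xi_i\Xi_i^\dagger$. These two matrices are independent, and their eigenvalue laws on $(0,\infty)$ are classical [16]:

- $W_1$ has $p$ double eigenvalues, with density proportional to $\Delta(x)^4e^{-\sum x_j}$;
- $W_2$ is unitarily invariant, with eigenvalue density proportional to $\Delta(x)^2e^{-\sum x_j}$.

Choose rational polynomials $f_1,f_2$ with $f_1(0)=f_2(0)=1$ and
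$$\int_0^\infty x^sf_1(x)e^{-x}dx=\frac1{s+1},\qquad\int_0^\infty x^sf_2(x)e^{-x}dx=q_{s-n+1},\qquad 0\le s<2(N+n).$$
The moment conditions form a non-singular linear system for a polynomial of degree less than $2(N+n)$. The value at 0 is then adjusted by adding a multiple of the Laguerre polynomial of degree $2(N+n)$. Define
$$\Theta=\det[f_1(W_1)]^{1/2}\det[f_2(W_2)]\det[P(W_1W_2)],$$
where the first factor is the product of $f_1$ over the $p$ double eigenvalues, each taken once.

Let $\mu$ be the partition with $\{\mu_j+n-j\}=H$. By (A.1), $\det P(W)=\sum_H[P]_H\,s_\mu(W)$, and only sets $H\subset\{0,\dots,N+n-1\}$ contribute. By the unitary invariance of $W_2$ and (2.3), we may replace $s_\mu(W_1W_2)$ in the average by $s_\mu(W_1)s_\mu(W_2)/s_\mu(1_n)$. Here $s_\mu(1_n)\propto\prod_{a<b}(h_b-h_a)$. Andréief's identity gives
$$\mathbb E\big[s_\mu(W_2)\det f_2(W_2)\big]\propto\det[q_{h_a+j-n+1}]=(-1)^{n(n-1)/2}[Q]_H .$$
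For double eigenvalues, (2.2) becomes $s_\mu(W_1)=\det[x_j^{h_a},\,h_ax_j^{h_a-1}]/\Delta(x)^4$. Thus (A.3) and Schur's Pfaffian identity give
$$\mathbb E\big[s_\mu(W_1)\det[f_1(W_1)]^{1/2}\big]\propto\operatorname{Pf}\Big[\frac{h_b-h_a}{h_a+h_b}\Big]\propto\prod_{a<b}\frac{h_b-h_a}{h_a+h_b}.$$
The omitted constants are non-zero rationals depending only on $n$. They can be computed in polynomial time by applying the same integration formulae with $f_1=f_2=1$ and $\mu=\emptyset$. So $\mathbb E\,\Theta$ is a known non-zero multiple of $\Sigma(P,Q)$.

It remains to obtain $\mathbb E\,\Theta$ from the group integral. The degree of $\Theta$ in $(W_1,W_2)$ is at most $d_0=n(\deg f_1+\deg f_2+2N)$. Let $\epsilon=1$ for $O(M)$ and $\epsilon=-1$ for $Sp(M)$. Using companion matrices, choose rational $d_0\times d_0$ matrices $C_1,C_2,C_3$ such that, modulo $x^{d_0+1}$,
$$\det[1+xC_1]\equiv f_1^{\epsilon/2},\qquad \det[1+xC_2]\equiv f_2^{\epsilon},\qquad \det[1+xC_3]\equiv P^{\epsilon}.$$
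Put
$$X_1=C_1\oplus0\oplus\begin{pmatrix}0&C_3\\0&0\end{pmatrix},\qquad X_2=0\oplus C_2\oplus\begin{pmatrix}0&0\\-1&0\end{pmatrix}.$$
Then
$$\det[1+W_1\otimes X_1+W_2\otimes X_2]=\det[1+W_1\otimes C_1]\det[1+W_2\otimes C_2]\det[1+W_1W_2\otimes C_3].$$
The $\epsilon$-th power of this expression agrees with $\Theta$ up to degree $d_0$. By Lemma B.1, the averages of its homogeneous terms of degrees $0,\dots,d_0$ can be computed in polynomial time from values of $Z^{\rm FH}$ with $\alpha=\beta$. Their sum is $\mathbb E\,\Theta$. ∎

## 4 Conclusions and Open Questions

For null sources, the integrals (1.1) are governed by the pair interaction $\psi$ in (2.6). It is trivial for two unitary groups, which gives a determinant. It is Schur's Pfaffian interaction for one orthogonal or symplectic group. Any further group allows a permanent to be encoded, although (1.4) remains effective when the additional unitary sources are perturbations of the identity of low rank.

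One case is not classified here: the Ingham–Siegel integral over a single orthogonal or symplectic group with arbitrary sources. Moreover, Theorem 1.3 concerns exact values, with integer exponents that grow with the input. It does not exclude efficient approximation or large-$N$ asymptotics, for which (1.3) and (1.4) are natural starting points.

## Appendix A: Summation and Integration Identities

Let $t_j(m)$ and $u_j(m)$, $j=1,\dots,N$, be absolutely summable sequences. The Cauchy–Binet identity, whose integral version is Andréief's identity, states
$$\sum_{m_1>\dots>m_N\ge0}\det[t_j(m_l)]\det[u_j(m_l)]=\det\Big[\sum_mt_j(m)u_l(m)\Big]. \tag{A.1}$$

Schur's identity [17] states that $\prod_{i<j}\frac{l_i-l_j}{l_i+l_j}=\operatorname{Pf}\big[\frac{l_i-l_j}{l_i+l_j}\big]$, with zero diagonal. For odd $N$ the matrix is bordered antisymmetrically by a last column of ones. Take $l_j=m_j+\kappa/2$ with $\kappa\ge0$, and apply de Bruijn's formula [18] for the counting measure. This gives
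$$\sum_{m_1>\dots>m_N\ge0}\prod_{j<l}\frac{m_j-m_l}{m_j+m_l+\kappa}\det[t_j(m_l)]=\operatorname{Pf}\Big[\sum_{m\ne m'}\frac{m-m'}{m+m'+\kappa}\,t_j(m)t_l(m')\Big]. \tag{A.2}$$
For odd $N$ the matrix on the right is bordered by the column $\sum_mt_j(m)$.

A second formula from [18] concerns a $2p\times2p$ determinant with two adjacent columns for each variable:
$$\int\prod_{j=1}^pd\rho(x_j)\,\det\big[t_a(x_j),\,u_a(x_j)\big]=p!\,\operatorname{Pf}\Big[\int d\rho\,(t_au_b-t_bu_a)\Big]_{a,b=1}^{2p}. \tag{A.3}$$

## Appendix B: Gaussian Limit and Duality

Averages of characteristic polynomials of real Gaussian matrices are known to be dual to integrals over complex antisymmetric matrices; see [9] and the references there. We derive the version we need by the usual Hubbard–Stratonovich argument. Let $\Xi$, $W_1$, $W_2$ and $\epsilon$ be as in Section 3.4.

**Lemma B.1.** *Let $X_1,X_2$ be rational $s\times s$ matrices, and let $n,d$ be given in unary. The homogeneous term of degree $d$ in $(X_1,X_2)$ of the formal series*
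$$\mathbb E\det[1+W_1\otimes X_1+W_2\otimes X_2]^\epsilon$$
*can be computed in polynomial time from values of $Z^{\rm FH}$ with $k=1$ and positive integers $\alpha=\beta$. The groups used are $O(M)$ for $\epsilon=1$ and $Sp(M)$ for $\epsilon=-1$.*

*Proof.* **Choice of sources.** For $M\ge4s$, let $E$ be as in Section 1, with $2s$ columns. Let $F$ be the multiple of $\bar E$ for which $E^T\Omega F=1$. Put $T=(X_1\ X_2)$, $T'=(1_s\ 1_s)^T$ and
$$a=\begin{pmatrix}TE^T\\F^T\end{pmatrix},\qquad b=(FT'\ \ E).$$
Then
$$S:=a\Omega a^T=\begin{pmatrix}0&T\\\epsilon T^T&0\end{pmatrix},\qquad S':=b^T\Omega b=\begin{pmatrix}0&\epsilon T'^T\\T'&0\end{pmatrix}.$$
Let $a_1Ub_1$ be the upper left $2s\times2s$ block of $aUb$, and let $a_2Ub_2$ be its lower right $s\times s$ block. Define the sources by $A=b_1a_1$ and $\Omega^{-1}D^T\Omega=b_2a_2$. Since $U^\dagger=\Omega^{-1}U^T\Omega$, the sources $tA,tD$ give
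$$Z^{\rm FH}=\int dU\,\det[1+ta_1Ub_1]^\alpha\det[1+ta_2Ub_2]^\alpha .$$
Interpolation in $t$ yields the coefficient of $t^{2d}$. This coefficient is a polynomial in $\alpha$ of degree at most $2d$, so a second interpolation yields its value $z(M)$ at $\alpha=\epsilon n$.

**The limit $M\to\infty$.** The number $z(M)$ is the Haar average of a fixed homogeneous polynomial of degree $2d$ in the upper left $4s\times4s$ corner of $U$. We use two facts from the Weingarten calculus [19, 20].

First, for $M\ge\max(2d,4s)$ such an average is a linear combination, with coefficients independent of $M$, of the functions $\prod_{(i,j)\in\lambda}(M+\epsilon(2j-i-1))^{-1}$ with $|\lambda|=d$. Thus $\prod_{|c|\le2d}(M+c)^d$ is a denominator for $z(M)$. A third interpolation, over even $M$, yields $\lim_{M\to\infty}M^dz(M)$.

Second, the moments of the entries of $\sqrt M\,U$ tend to those given by Wick's rule with pair averages $\Omega_{ii'}\Omega_{jj'}$ for the entries $(i,j)$ and $(i',j')$. The limit is therefore the term of degree $d$ in $S$ of the formal series
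$$\mathbb E\,\det[1+g_1]^{\epsilon n}\det[1+g_2]^{\epsilon n}. \tag{B.1}$$
Here $g$ is a centred Gaussian $3s\times3s$ matrix with $\mathbb E\,g_{ij}g_{i'j'}=S_{ii'}S'_{jj'}$, and $g_1,g_2$ are its diagonal blocks of sizes $2s$ and $s$.

**Duality.** Introduce vectors $\chi_f,\bar\chi_f$ of length $3s$, for $f=1,\dots,2n$. Their entries anticommute if $\epsilon=1$ and commute if $\epsilon=-1$. They are supported on the first $2s$ coordinates for $f\le n$, and on the last $s$ coordinates for $f>n$. Let $\langle\cdot\rangle$ be the normalised integral with weight $\exp(-\sum_f\bar\chi_f\chi_f)$. All identities below are between formal power series in $T$ and $T'$.

The product of determinants in (B.1) equals $\langle\exp(-\sum_f\bar\chi_fg\chi_f)\rangle$. Put $u_{ff'}=\bar\chi_fS\bar\chi_{f'}$ and $v_{ff'}=\chi_fS'\chi_{f'}$. For both signs of $\epsilon$, these quantities commute and are antisymmetric in $f,f'$. Averaging over $g$ turns (B.1) into
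$$\Big\langle\exp\Big(-\epsilon\sum_{f<f'}u_{ff'}v_{ff'}\Big)\Big\rangle=\mathbb E_\Xi\Big\langle\exp\sum_{f<f'}\big(\Xi_{ff'}u_{ff'}-\epsilon\,\bar\Xi_{ff'}v_{ff'}\big)\Big\rangle .$$

Collect the first $s$ coordinates of all the vectors in $\chi^+$, and the remaining ones in $\chi^-$. By the block form of $S$ and $S'$, the last exponent is $\bar\chi^+R\bar\chi^-+\epsilon\,\chi^-R'\chi^+$, with
$$R=(\Xi_1\otimes X_1\ \ \ \Xi_2\otimes X_2),\qquad R'=\begin{pmatrix}\Xi_1^\dagger\otimes1_s\\ \Xi_2^\dagger\otimes1_s\end{pmatrix}.$$
The Gaussian integral over $\chi,\bar\chi$ equals $\det[1+RR']^\epsilon$, and $RR'=W_1\otimes X_1+W_2\otimes X_2$. Since $S$ is linear in $(X_1,X_2)$, the limit computed above is the required term. ∎
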